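\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\DReg}{\textnormal{D-Regret}}
\DeclareMathOperator{\Proj}{Proj}

\title{Non-stationary Bandit Convex Optimization\\ by Gradient Descent Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
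\maketitle

\begin{abstract}
In bandit convex optimization, the player sees only one or two values of each loss function. Zhao, Wang, Zhang and Zhou proved that dynamic regret $O(T^{3/4}(1+P_T)^{1/2})$ with one value, and $O(T^{1/2}(1+P_T)^{1/2})$ with two, can be attained without knowing the path-length $P_T$ of the comparator sequence. We give a simpler proof of this result, with the same assumptions and the same dependence on all parameters. The usual proof needs a second learner, exponential weights, to select the step size of gradient descent. We remove that learner. Gradient descent is run on a convex set of affine maps of the domain, and the maps obtained with different step sizes are composed. Comparing with the identity map and with constant maps then reduces the tuning problem to a geometric series.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bandit Convex Optimization (BCO) is a game of $T$ rounds on a closed convex set $\X\subseteq\R^d$. In round $t$ the player picks $x_t\in\X$ and pays $f_t(x_t)$, where $f_t$ is an unknown convex function. With \emph{one-point feedback}, this number is all the player learns. With \emph{two-point feedback}, the player picks two points, sees both values and pays their average. When the environment drifts, a natural benchmark is a moving sequence $u_1,\dots,u_T\in\X$. The \emph{dynamic regret} against it and its \emph{path-length} \citep{zinkevich} are
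\begin{equation}
\label{eq:regret}
\DReg_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),
\qquad
P_T=\sum_{t=2}^T\norm{u_t-u_{t-1}}.
\end{equation}
In the two-point model, $f_t(x_t)$ in \eqref{eq:regret} stands for the average of the two values. All norms are Euclidean.

The main result of \citet[Theorem~3]{zhao} is that a player who does not know $P_T$ can guarantee expected dynamic regret $O(T^{3/4}(1+P_T)^{1/2})$ and $O(T^{1/2}(1+P_T)^{1/2})$ in the two models, against every comparator sequence. Their proof has three parts. A gradient estimator makes the losses linear. Online gradient descent (OGD) handles linear losses if its step size is tuned to $P_T$. Finally, since $P_T$ is unknown, many copies of OGD are averaged by exponential weights. The last part brings its own regret theorem, its own learning rate, and a nonuniform prior chosen to keep logarithms out of the bound. The other approaches we know of also rely on a learner besides OGD; see Table~\ref{tab:compare}.

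\begin{table}[t]
\centering\small
\caption{Ways to obtain dynamic regret of order $\sqrt{T(1+P_T)}$ for linear losses when $P_T$ is unknown. This is the central step in the bandit problem.}
\label{tab:compare}
\medskip
\begin{tabular}{llcc}
\toprule
\textbf{Reference} & \textbf{Learners to be analyzed} & \textbf{Restarts} & \textbf{Log factors}\\
\midrule
\citet{ader,zhao} & OGD and exponential weights & no & no\\
\citet{cutkosky} & comparator-adaptive learners & yes & yes\\
\citet{jacobsen} & parameter-free mirror descent & no & yes\\
\citet{reset} & OGD and exponential weights & yes & no\\
This paper & OGD & no & no\\
\bottomrule
\end{tabular}
\end{table}

In this paper we show that the third part can be dropped. Each copy of OGD learns a \emph{map} $y\mapsto(1-\lambda)y+\lambda x$ of $\X$ into itself. These maps form a convex set containing the identity and all constant maps. We compose the learned maps, applying the one with the smallest step size last. The well-tuned copy competes with the constant maps $y\mapsto u_t$, so its output is good whatever its input. Each later copy starts at the identity and competes with the identity, so the harm it does is proportional to its step size. Since the step sizes halve along the way, the total harm is at most a term already present in the bound for the well-tuned copy. Our contributions are as follows.
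\begin{itemize}
\item We prove both bounds of \citet{zhao} for a new algorithm whose only update rule is projected gradient descent with a fixed step size.
\item The proof uses a single regret inequality, that of \citet{zinkevich}, and treats both feedback models at once. It is self-contained, and that inequality and the gradient estimate are both proved here.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:cbgd} gives the algorithm and the theorem, and Section~\ref{sec:ext} gives two extensions. The theorem is proved in Section~\ref{sec:analysis}, with two standard lemmas verified in Appendix~\ref{app:prelim}. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

We review the two lines of work on which the proof draws.

\subsection{Bandit Convex Optimization}

The one-point gradient estimator is due to \citet{flaxman}, who obtained static regret $O(T^{3/4})$. \citet{agarwal} introduced two-point feedback and obtained $O(\sqrt T)$, and \citet{shamir} sharpened the dependence on $d$. We use these estimators unchanged. \citet{zhao} gave the first bounds against arbitrary moving comparators with their algorithm PBGD. From them we take the linearization that lets one gradient estimate serve all step sizes. \citet{he} improved the two-point bound by a factor $\sqrt d$. The recent refinements of \citet{yu} and \citet{wbt} continue to handle the unknown $P_T$ with an ensemble of experts.

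\subsection{Dynamic Regret}

With full information, \citet{zinkevich} bounded the dynamic regret of OGD in terms of $P_T$. \citet{ader} reached the optimal order $\sqrt{T(1+P_T)}$ by applying exponential weights to a geometric grid of step sizes, and we keep that grid. \citet{jacobsen} instead add the iterates of parameter-free mirror descent learners, at the price of logarithmic factors. \citet{switching} recently derived the optimal order from the switching regret bound of \citet{reset}, which they use as a black box.

Two earlier constructions are closest to ours. The first is the residual scheme of \citet{cutkosky}. In the form given by \citet{zcp}, each level turns its input $y$ into $(1-\lambda)y+z$ and learns $\lambda$ and $z$ from the gradients $-\inner{g}{y}$ and $g$. This is the recursion we use. There, however, $\lambda$ and $z$ come from separate comparator-adaptive learners, built to have very small regret against zero. They are restarted on dyadic intervals, the fastest level acts last, and feasibility needs a further projection scheme. The second is RESET \citep{reset}, a chain of convex combinations in which the slowest level acts last and the overheads sum geometrically. This is the order we use. Each level of RESET runs both OGD and two-expert exponential weights, with restarts, and the analysis is an induction over a segment tree. Combining learners in pairs across scales also appears in \citet{kapralov}. Both constructions give guarantees, on intervals or on segmentations, that we do not pursue.

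Our addition is the observation that the pairs $(\lambda,z)$ may be taken from one convex set on which feasibility is automatic, and that plain OGD on this set suffices once the slowest level acts last.

\section{Cascaded Bandit Gradient Descent (CBGD)}
\label{sec:cbgd}

This section lists the assumptions, describes the algorithm and states its guarantees.

\subsection{Assumptions}

The assumptions are those of \citet{zhao}. We write $\B$ and $\Sph$ for the unit ball and the unit sphere of $\R^d$. The constants $r,R,C,L$ are positive.

\begin{assumption}[Bounded Region]\label{as:region}
$r\B\subseteq\X\subseteq R\B$.
\end{assumption}
\begin{assumption}[Bounded Function Value]\label{as:value}
$|f_t(x)|\le C$ for all $t$ and all $x\in\X$.
\end{assumption}
\begin{assumption}[Lipschitz Continuity]\label{as:lip}
$|f_t(x)-f_t(y)|\le L\norm{x-y}$ for all $t$ and all $x,y\in\X$.
\end{assumption}

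As in their work, the adversary is oblivious: the losses and the comparators are fixed before play begins.

\subsection{Algorithm and Regret Analysis}

Let
\[
\K=\{\lambda\,(R,x):\ 0\le\lambda\le1,\ x\in\X\}\subseteq\R\times\R^d .
\]
This is the convex hull of the origin and $\{R\}\times\X$, so it is compact and convex. To $a=(p,z)\in\K$ we attach the map
\[
M_a(y)=(1-p/R)\,y+z .
\]
If $a=\lambda(R,x)$, then $M_a(y)=(1-\lambda)y+\lambda x$. Two properties can be read off from these formulas.

\begin{property}\label{pr:maps}
Each $M_a$ maps $\X$ into $\X$. The map $M_0$ is the identity, and $M_{(R,u)}$ is the constant map with value $u$.
\end{property}

\begin{property}\label{pr:linear}
Let $y\in\X$, $g\in\R^d$ and $h=(-\inner{g}{y}/R,\ g)$. Then $\norm{h}^2\le2\norm{g}^2$, and
\[
\inner{g}{M_a(y)-M_c(y)}=\inner{h}{a-c}\qquad\text{for all }a,c\in\K .
\]
\end{property}

Thus learning a map is a linear problem over $\K$, and OGD applies to it. Algorithm~\ref{alg:cbgd} runs copies $i=0,\dots,N$ of OGD, which we call \emph{layers}. Given a perturbation radius $\delta\in(0,r]$, its parameters are
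\begin{equation}
\label{eq:params}
\alpha=\frac{\delta}{r},\qquad
G=\begin{cases}dC/\delta&\text{(one-point)},\\ dL&\text{(two-point)},\end{cases}\qquad
\eta_i=\frac{2^iR}{G\sqrt T},\qquad
N=\big\lfloor\log_2\sqrt{2T}\big\rfloor .
\end{equation}
None of them involves $P_T$.

\begin{algorithm}[t]
\caption{Cascaded Bandit Gradient Descent (CBGD)}
\label{alg:cbgd}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, radius $\delta\in(0,r]$, parameters \eqref{eq:params}
\STATE Set $a_1^i=0$ for $i=0,\dots,N$
\FOR{$t=1,\dots,T$}
\STATE Set $y_t^{N+1}=0$, then $y_t^i=M_{a_t^i}(y_t^{i+1})$ for $i=N,\dots,0$, and $y_t=y_t^0$
\STATE Draw $s_t$ uniformly from $\Sph$ and set $x_t^{\pm}=(1-\alpha)y_t\pm\delta s_t$
\STATE One-point model: play $x_t^+$ and set $g_t=\frac d\delta f_t(x_t^+)\,s_t$
\STATE Two-point model: play $x_t^+,x_t^-$ and set $g_t=\frac d{2\delta}\big(f_t(x_t^+)-f_t(x_t^-)\big)s_t$
\STATE For each $i$, set $h_t^i=(-\inner{g_t}{y_t^{i+1}}/R,\ g_t)$ and $a_{t+1}^i=\Proj_{\K}[a_t^i-\eta_ih_t^i]$
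\ENDFOR
\end{algorithmic}
\end{algorithm}

By Property~\ref{pr:maps}, every $y_t^i$ lies in $\X$. So does $x_t^\pm=(1-\alpha)y_t+\alpha(\pm rs_t)$, being a convex combination of points of $\X$. Assumptions~\ref{as:value} and~\ref{as:lip} give $\norm{g_t}\le G$ in the respective models.

The heart of the argument is a deterministic statement about lines 1, 3 and 7.

\begin{proposition}\label{prop:linear}
For any vectors $g_1,\dots,g_T$ of norm at most $G$ and any $u_1,\dots,u_T\in\X$,
\[
\sum_{t=1}^T\inner{g_t}{y_t-u_t}\le3G\sqrt{T(R^2+RP_T)} .
\]
\end{proposition}

Adding the cost of the perturbation gives the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:region}--\ref{as:lip}, for every $\delta\in(0,r]$ and every comparator sequence $u_1,\dots,u_T\in\X$, CBGD satisfies
\begin{equation}
\label{eq:main}
\E[\DReg_T]\le3G\sqrt{T(R^2+RP_T)}+(3+R/r)L\delta T .
\end{equation}
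In particular, its expected dynamic regret is
\begin{itemize}
\item $O\big(T^{3/4}(1+P_T)^{1/2}\big)$ with one-point feedback, for $\delta=\min\{r,T^{-1/4}\}$;
\item $O\big(T^{1/2}(1+P_T)^{1/2}\big)$ with two-point feedback, for $\delta=\min\{r,T^{-1/2}\}$.
\end{itemize}
\end{theorem}

\begin{remark}
These are the guarantees of \citet[Theorem~3]{zhao}. Up to absolute constants, \eqref{eq:main} also matches the dependence on $d,C,L,R,r$ of the estimates in their proof. They attain the guarantees with PBGD, and our simplification comes from changing the algorithm. For completeness, Appendix~\ref{app:pbgd} derives the bound for PBGD itself. That derivation needs both of our lemmas and the exponential weights argument as well, so it shows exactly what has been removed.
\end{remark}

\section{Extensions}
\label{sec:ext}

We record two by-products. Neither is used in the proof of Theorem~\ref{thm:main}.

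\subsection{One Projection per Round}

Working in $\K$ need not cost extra computation. If $\X=R\B$, then $\K=\{(p,z):\norm z\le p\le R\}$. To project $(p,z)$ onto it, project $(p,\norm z)$ onto the triangle $\{(p,q):0\le q\le p\le R\}$ and keep the direction of $z$. This takes $O(d)$ operations.

A general $\X$ reduces to this case by the method of \citet{co} and \citet{cutkosky}, which \citet{efficient} used for the same purpose. Run the layers on $R\B$, call their output $w_t$, and put $y_t=\Proj_\X[w_t]$. Let $n_t$ be the unit vector along $w_t-y_t$, or zero if $w_t=y_t$. Update the layers with $g_t'=g_t+\mu_tn_t$, where $\mu_t=\max\{0,-\inner{g_t}{n_t}\}$. Then $\norm{g_t'}\le\norm{g_t}$ and $\inner{g_t'}{n_t}\ge0$. For $u\in\X$, the projection gives $\inner{n_t}{y_t-u}\ge0$, so
\[
\inner{g_t'}{w_t-u}-\inner{g_t}{y_t-u}=\inner{g_t'}{w_t-y_t}+\mu_t\inner{n_t}{y_t-u}\ge0 .
\]
Hence Proposition~\ref{prop:linear} and Theorem~\ref{thm:main} hold for this variant. It uses $O(d\log T)$ operations and one projection onto $\X$ per round.

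\subsection{Dependence on the Dimension}

The proof of Proposition~\ref{prop:linear} uses $\norm{g_t}\le G$ only to replace $\sum_t\norm{g_t}^2$ by $G^2T$, and the index $k$ chosen there is not random. So \eqref{eq:main} holds whenever the $G$ used in the step sizes satisfies $\E\norm{g_t}^2\le G^2$ for all $t$. \citet{shamir} showed that the two-point estimator of an $L$-Lipschitz function has $\E\norm{g_t}^2\le\kappa dL^2$ for an absolute constant $\kappa$. Taking $G=L\sqrt{\kappa d}$ recovers the $O(\sqrt{dT(1+P_T)})$ bound of \citet{he}.

\section{Analysis of CBGD Algorithm}
\label{sec:analysis}

We first prove the bound for linear losses and then pass to bandit feedback. Each step uses one standard lemma, proved in Appendix~\ref{app:prelim}.

\subsection{Proof of Proposition~\ref{prop:linear}}
\label{sec:proof-linear}

We write the inequality of \citet{zinkevich} so that its $1/\eta$ term vanishes when the comparator stays at the starting point.

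\begin{lemma}\label{lem:ogd}
Let $K$ be a closed convex subset of a Euclidean space with $0\in K$, and let $\eta>0$. For arbitrary vectors $h_t$, put $a_1=0$ and $a_{t+1}=\Proj_K[a_t-\eta h_t]$. Then for all $c_1,\dots,c_T\in K$,
\[
\sum_{t=1}^T\inner{h_t}{a_t-c_t}\le
\frac1\eta\Big(\frac{\norm{c_T}^2}{2}+\sum_{t=2}^T\inner{a_t}{c_{t-1}-c_t}\Big)
+\frac\eta2\sum_{t=1}^T\norm{h_t}^2 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Apply Lemma~\ref{lem:ogd} to layer $i$. By Property~\ref{pr:linear}, its left side equals $\sum_t\inner{g_t}{y_t^i-M_{c_t}(y_t^{i+1})}$, and its last term is at most $\eta_iG^2T$.

First compare with the identity map, $c_t=0$. This gives
\begin{equation}
\label{eq:identity}
\sum_{t=1}^T\inner{g_t}{y_t^i-y_t^{i+1}}\le\eta_iG^2T .
\end{equation}
Next compare with the constant maps, $c_t=(R,u_t)$. Here $\norm{c_T}^2\le2R^2$. Writing $a_t^i=(p,z)$, we also have $\inner{a_t^i}{c_{t-1}-c_t}=\inner{z}{u_{t-1}-u_t}\le R\norm{u_t-u_{t-1}}$. This gives
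\begin{equation}
\label{eq:constant}
\sum_{t=1}^T\inner{g_t}{y_t^i-u_t}\le\frac{R^2+RP_T}{\eta_i}+\eta_iG^2T .
\end{equation}

Let $\rho=\sqrt{1+P_T/R}$ and $k=\lfloor\log_2\rho\rfloor$. Since $P_T\le2R(T-1)$, we have $0\le k\le N$. Add \eqref{eq:identity} for $i=0,\dots,k-1$ to \eqref{eq:constant} for $i=k$. The left sides telescope and $\eta_0+\dots+\eta_k\le2\eta_k$, so
\begin{equation}
\label{eq:sum}
\sum_{t=1}^T\inner{g_t}{y_t-u_t}\le\frac{R^2\rho^2}{\eta_k}+2\eta_kG^2T
=GR\rho\sqrt T\,\Big(\frac{\rho}{2^k}+2\cdot\frac{2^k}{\rho}\Big)\le3GR\rho\sqrt T .
\end{equation}
The last step uses $\theta+2/\theta\le3$ for $\theta=\rho/2^k\in[1,2]$.
\end{proof}

The layers faster than $k$ never enter this estimate, because a constant map ignores its input. This is why the order of composition matters.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

The next lemma combines the gradient estimate of \citet{flaxman} with convexity.

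\begin{lemma}\label{lem:bandit}
Let $\X$ satisfy Assumption~\ref{as:region}, let $f:\X\to\R$ be convex and $L$-Lipschitz, and let $\alpha=\delta/r\in(0,1]$. For $y\in\X$, put $\bar y=(1-\alpha)y$ and $\bar g=\frac d\delta\,\E[f(\bar y+\delta s)\,s]$, where $s$ is uniform on $\Sph$. Then for all $x\in\bar y+\delta\B$ and $u\in\X$,
\[
f(x)-f(u)\le(1-\alpha)\inner{\bar g}{y-u}+(3+R/r)L\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $s_1,\dots,s_{t-1}$, which determine $y_t$. The conditional mean of $g_t$ is the vector $\bar g$ of Lemma~\ref{lem:bandit} for $f=f_t$ and $y=y_t$. This holds by definition in the one-point model, and in the two-point model because $-s_t$ has the same law as $s_t$. Apply the lemma with $x=x_t^\pm$ and the fixed point $u=u_t$, and take expectations:
\[
\E[f_t(x_t^\pm)]-f_t(u_t)\le(1-\alpha)\,\E\inner{g_t}{y_t-u_t}+(3+R/r)L\delta .
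\]
Sum over $t$, averaging the two signs in the two-point model. Proposition~\ref{prop:linear} holds for every realization and $0\le1-\alpha\le1$, so \eqref{eq:main} follows. Substituting $G$ and $\delta$ gives the two rates.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We proved the dynamic regret guarantees of \citet{zhao} with gradient descent as the only learner. When the iterates are maps, the OGD inequality shows both that one layer tracks the comparator and that the later layers do little harm. The argument adapts the step size but not the radius $\delta$, which all layers share. It therefore does not reach the one-point rate $O(T^{3/4}(1+P_T)^{1/4})$ that \citet{zhao} obtain when $P_T$ is known. It would be interesting to know which other uses of expert aggregation can be replaced by composition.

\appendix

\section{Preliminaries}
\label{app:prelim}

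The two arguments below follow \citet{zinkevich} and \citet{flaxman}.

\subsection{Proof of Lemma~\ref{lem:ogd}}

\begin{proof}
Since $c_t\in K$, we have $\norm{a_{t+1}-c_t}^2\le\norm{a_t-\eta h_t-c_t}^2$. Expanding both squares gives
\[
\eta\inner{h_t}{a_t-c_t}-\tfrac{\eta^2}{2}\norm{h_t}^2
\le\tfrac12\norm{a_t}^2-\tfrac12\norm{a_{t+1}}^2+\inner{a_{t+1}-a_t}{c_t}.
\]
As $a_1=0$, the right sides add up to
\[
\inner{a_{T+1}}{c_T}-\tfrac12\norm{a_{T+1}}^2+\sum_{t=2}^T\inner{a_t}{c_{t-1}-c_t},
\]
and the first two terms together are at most $\frac12\norm{c_T}^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bandit}}

\begin{proof}
Suppose first that $f$ is smooth, convex and $L$-Lipschitz on all of $\R^d$. Let $\bar u=(1-\alpha)u$ and $b\in\B$. The point $\bar y+\delta b$ is within $2\delta$ of $x$, and $\bar u+\delta b$ is within $\delta+\alpha R=(1+R/r)\delta$ of $u$. Hence
\[
f(x)-f(u)-(3+R/r)L\delta\le f(\bar y+\delta b)-f(\bar u+\delta b)
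\le(1-\alpha)\inner{\nabla f(\bar y+\delta b)}{y-u}.
\]
Average this over $b$ uniform in $\B$. The divergence theorem gives
\[
\delta\int_{\B}\nabla f(\bar y+\delta b)\,\mathrm db=\int_{\Sph}f(\bar y+\delta s)\,s\,\mathrm ds ,
\]
and the area of $\Sph$ is $d$ times the volume of $\B$. So the average gradient is $\bar g$, as required.

A general $f$ has the convex $L$-Lipschitz extension $v\mapsto\min_{w\in\X}\{f(w)+L\norm{v-w}\}$ to $\R^d$. Its mollifications are smooth, convex and $L$-Lipschitz, and they converge to $f$ uniformly on $\X$. The claimed inequality involves only values of $f$ on $\X$, so it passes to the limit.
\end{proof}

\section{The Bound for PBGD}
\label{app:pbgd}

This appendix is included for comparison and is not used elsewhere. It gives the usual exponential weights argument, for which we claim no novelty.

Index the experts of PBGD by $i=0,\dots,N$, give them the step sizes in \eqref{eq:params}, and let $\epsilon=1/(2GR\sqrt T)$. Expert $i$ starts at $\bar y_1^i=0$ and updates $\bar y_{t+1}^i=\Proj_{(1-\alpha)\X}[\bar y_t^i-\eta_ig_t]$. The player runs lines 4--6 of Algorithm~\ref{alg:cbgd} with $\bar y_t=\sum_iw_t^i\bar y_t^i$ in place of $(1-\alpha)y_t$. The weights sum to one and satisfy
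\[
w_1^i\ge\frac1{(i+1)(i+2)},\qquad
w_{t+1}^i\propto w_1^i\,e^{\epsilon S_t^i},\qquad
S_t^i=\sum_{\tau=1}^t\inner{g_\tau}{\bar y_\tau-\bar y_\tau^i}.
\]

The increments $\epsilon(S_t^i-S_{t-1}^i)$ have mean zero under $w_t$ and absolute value at most $T^{-1/2}$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the sum $\sum_iw_1^ie^{\epsilon S_t^i}$ grows by a factor of at most $1+1/T$ per round. It starts at $1$, so it ends below $e$. With $\rho$ and $k$ as in Section~\ref{sec:proof-linear}, it follows that
\[
\epsilon S_T^k\le1+\ln\big((k+1)(k+2)\big)\le2(k+1)\le2^{k+1}\le2\rho ,
\]
that is, $S_T^k\le4GR\rho\sqrt T$.

Lemma~\ref{lem:ogd} with $K=(1-\alpha)\X$ and the arithmetic in \eqref{eq:sum} give
\[
\sum_{t=1}^T\inner{g_t}{\bar y_t^k-(1-\alpha)u_t}\le\frac{R^2\rho^2}{\eta_k}+\frac{\eta_kG^2T}{2}\le3GR\rho\sqrt T .
\]
Adding the two bounds yields $\sum_t\inner{g_t}{\bar y_t-(1-\alpha)u_t}\le7GR\rho\sqrt T$. Since $\bar y_t\in(1-\alpha)\X$, Lemma~\ref{lem:bandit} applies as in Section~\ref{sec:proof-main}. Thus PBGD satisfies \eqref{eq:main} with the leading constant $3$ replaced by $7$.

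\end{document}
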